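# Influence Spectrum without Live Edges: Larger Budgets Take Less Time in Acyclic Submodular Threshold Networks

Claude

*Autonomous unpublished manuscript*

The Influence Spectrum (InfSpec) problem asks for a near-optimal seed set at every budget in a range $[k_{lower},k_{upper}]$. The known near-linear algorithms for influence maximization rely on live-edge models. For general submodular threshold models, which include decreasing cascades, the known algorithms take at least quadratic time in the worst case, and their bounds grow with the budget.

We show that on *acyclic* networks the cost falls as the budget grows. Consider an acyclic submodular threshold network with $n$ nodes, $m$ edges and depth $D$, with unit-cost incremental access to its local functions. Our algorithm CISA returns, with high probability, a $(1-1/e-\epsilon)$-approximate seed set for every $k\ge k_{lower}$ in expected time
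$$\tilde O\Big(\min\Big\{D,\frac{n}{k_{lower}}\Big\}\cdot\frac{n(m+n)}{k_{lower}}\Big).$$
This is near-linear, at any depth, when $k_{lower}\ge n/\mathrm{polylog}\,n$. In the same access model we prove that budget $k$ requires $nm/(k\,\mathrm{polylog}\,n)$ time whenever $n\,\mathrm{polylog}\,n\le m\le n^2/k$, already for decreasing cascades of depth five. In this range, the two bounds determine the complexity of InfSpec on acyclic networks of polylogarithmic depth, up to polylogarithmic factors.

Additional Key Words and Phrases: Influence Spectrum, Submodular Threshold Model, Decreasing Cascade, Lower Bounds

## 1. INTRODUCTION

Influence Maximization (InfMax) is the task of choosing $k$ seeds that activate as many nodes of a network as possible in expectation [Kempe et al. 2003]. Nguyen, Ghosh, Mayo and Dinh [Nguyen et al. 2017] argued that a planner needs the answer for a whole range of budgets, and called this the *Influence Spectrum* (InfSpec). Their algorithm LISA approximates it in time $\tilde O(k_{upper}(m+n))$ under the Linear Threshold (LT) and Independent Cascade (IC) models. Throughout, $\tilde O$ hides factors polynomial in $1/\epsilon$ and $\log(n/\delta)$, where $\epsilon$ is the precision and $\delta$ the failure probability.

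That paper closes by stating that its results also hold for the general models of [Kempe et al. 2005]. The model studied there is the *decreasing cascade*, in which a person becomes harder to persuade after each failed attempt. It belongs to the *submodular threshold* models, for which the greedy algorithm keeps its guarantee [Mossel and Roch 2007]. In general these models have no live-edge representation, so the reverse sampling behind LISA is unavailable. We ask what the spectrum costs in these models, and which end of the budget range sets the cost.

Without reverse sampling, the basic tool is to draw all thresholds, which we call a *world*, and to simulate forward. There are two difficulties.

— Testing all $n$ candidate seeds in one world can take $\Theta(nm)$ time.

— Many worlds seem necessary. At budget $k$ the relevant marginal gains have size about $OPT^{(k)}/k$, where $OPT^{(k)}$ is the optimal influence. Such a gain may come from a cascade of size $OPT^{(k)}$ that occurs with probability $1/k$, and it then takes about $k$ worlds to see it once.

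Spending $\epsilon k$ seeds at random reduces the first cost by a factor of about $k$. The second difficulty cancels this saving. Our main structural result removes it on acyclic networks: **the true marginal gains need not be estimated.** It suffices to cap each marginal cascade at a modest size and run greedy on the capped gains. Our contributions are as follows.

— We prove that if every node has a small *capped* gain, then no set of $k$ nodes has a large *true* gain (Theorem 3.4). The number of worlds needed then does not grow with $k$.

— We give CISA, which approximates the spectrum of an acyclic submodular threshold network at all $k\ge k_{lower}$ in expected time $\tilde O(\min\{D,n/k_{lower}\}\,n(m+n)/k_{lower})$ (Theorems 4.3 and 4.4). It also applies to the non-progressive process on arbitrary graphs (Corollary 4.5).

— We prove an oracle lower bound of $nm/(k\,\mathrm{polylog}\,n)$ for $n\,\mathrm{polylog}\,n\le m\le n^2/k$ (Theorem 5.3). In that range CISA is optimal up to polylogarithmic factors when the depth is polylogarithmic. The bound also shows that LISA's running time cannot carry over to decreasing cascades given by an oracle when $k\le n^{1/2-\Omega(1)}$.

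Our algorithm does not cover progressive cascades on graphs with cycles. For deep acyclic networks, a factor $\min\{D,n/k_{lower}\}$ separates the two bounds.

**Related works.** Reverse influence sampling is due to Borgs et al. [Borgs et al. 2014], and Cohen et al. [Cohen et al. 2014] used sketches to compute one seed order for all budgets. Seddighin [Seddighin 2026] and Zhang [Zhang 2026] recently removed the factor $k$ from the running time of InfMax. All of these algorithms use live edges. The ratio $1-1/e$ is optimal already on acyclic IC networks, unless P = NP [Feige 1998; Kempe et al. 2003]. Under LT, InfMax is APX-hard on acyclic networks [Liu and Tao 2026].

For general submodular thresholds, Sadeh et al. [Sadeh et al. 2020] bound the variance of a $D$-step cascade and deduce that $\tilde O(kD)$ worlds determine a near-optimal seed set. The fastest algorithm we know of is that of Spaeh et al. [Spaeh et al. 2026]. It uses $\tilde O(k^2W/(OPT^{(k)})^2)$ worlds, where $W$ bounds the variance of marginal gains, and tests up to $n$ candidates in each. Both papers allow cycles.

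We use several known ideas. Lemma 3.1 is the antisense coupling of [Mossel and Roch 2007], specialized to acyclic networks. Lemma 3.2 extends the variance argument of [Sadeh et al. 2020] from one seed set to all increments along a chain. Reserving seeds to shorten searches appears in [Guo et al. 2020] and, with random seeds, in [Zhang 2026]. Our outer loop is threshold greedy [Badanidiyuru and Vondrák 2014] with random prefixes, as in [Chen et al. 2021; Spaeh et al. 2026]. The lower bound combines a variant of the matroids of [Balcan and Harvey 2011], secret sharing [Shamir 1979] and polynomial designs [Nisan and Wigderson 1994].

Section 2 defines the model. Section 3 shows that capped gains suffice. Section 4 presents and analyzes CISA, Section 5 proves the lower bound, and Section 6 concludes.

## 2. MODEL AND PROBLEM DEFINITION

### 2.1. Problem Definition

Let $\mathcal G=(V,E)$ be a directed acyclic graph with $n$ nodes and $m$ edges. Its *depth* $D$ is the number of nodes on a longest path. We split $V$ into $D$ layers so that every edge leads to a later layer, and number the nodes $1,\dots,n$ layer by layer. For $B\subseteq V$, write $B_{>v}=\{u\in B:u>v\}$.

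**Submodular threshold model.** Each node $v$ has a monotone submodular function $f_v$ from sets of its in-neighbors to $[0,1]$, with $f_v(\emptyset)=0$. For a general set $B$, $f_v(B)$ ignores the nodes that are not in-neighbors of $v$. A world consists of independent thresholds $\theta_v$, uniform in $(0,1]$. A node $v$ is active if it is a seed or if $f_v$ of its active in-neighbors is at least $\theta_v$.

Let $A(S)$ be the set of nodes activated by seeds $S$, and let $\mathbb I(S)=\mathbb E|A(S)|$. Write $\mathbb I(X\mid S)=\mathbb I(S\cup X)-\mathbb I(S)$ and $OPT^{(k)}=\max_{|S|\le k}\mathbb I(S)$.

**Decreasing cascade model.** This is the special case in which the conditional success probability $(f_v(B+u)-f_v(B))/(1-f_v(B))$ is nonincreasing in $B$ [Kempe et al. 2005]. It includes IC nodes, and all nodes with $f_v=1-e^{-r}$ for a monotone submodular $r$ with $r(\emptyset)=0$.

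*Definition 2.1 (Approximate InfSpec).* Given $k_{lower}$, an ordering of $V$ is a $\rho$-approximate influence spectrum if, for every $k\in[k_{lower},n]$, its first $k$ nodes $S^{(k)}$ satisfy $\mathbb I(S^{(k)})\ge\rho\,OPT^{(k)}$.

We take $k_{upper}=n$, since our running time does not depend on it.

### 2.2. Access to the Local Functions

Each node $v$ has a *register*, initially empty, that holds a set of its in-neighbors. Inserting one element, deleting one element, and evaluating $f_v$ on the current content each take unit time. So do arithmetic on reals and drawing a threshold.

In this model one cascade can be simulated in $O(m+n)$ time. For example, if $f_v(B)=\varphi_v(\sum_{u\in B}w_{uv})$ with $\varphi_v$ concave, the register is a running sum.

Table I: Table of Notations

| Notation | Description |
|---|---|
| $n,m,D$ | Numbers of nodes, edges and layers |
| $A(S)$ | Random set activated by $S$ |
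| $\Gamma(x\mid S)$ | Marginal cascade $A(S+x)\setminus A(S)$, taken in one world |
| $g_J(x\mid S)$ | Capped gain $\mathbb E\min\{\lvert\Gamma(x\mid S)\rvert,J\}$ |
| $\tau$ | Current gain threshold |
| $R$ | Ratio of the cap to the threshold, $J=R\tau$ |

## 3. BOUNDING THE INFLUENCE SPECTRUM WITH CAPPED GAINS

A capped gain $g_{R\tau}(x\mid S)\le\tau$ can be estimated to within $\epsilon\tau$ from $\tilde O(R)$ worlds. It may be far smaller than the true gain $\mathbb I(x\mid S)$. This section shows that the difference does not matter for maximization.

### 3.1. Capped Gains Diminish

LEMMA 3.1. *For $S\subseteq T$ and $x\in V$, the random sets $\Gamma(x\mid T)$ and $\Gamma(x\mid S)$ can be coupled so that $\Gamma(x\mid T)\subseteq\Gamma(x\mid S)$.*

PROOF. Assume $x\notin T$, since otherwise $\Gamma(x\mid T)$ is empty. In the experiment with seeds $S$, call the nodes of $A(S)$ *old* and those of $\Gamma(x\mid S)$ *new*. Given the old set $P$ and the new set $N$ among the nodes before $v$, node $v$ is old with probability $\alpha$ and new with probability $\beta$, where
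$$(\alpha,\beta)=\begin{cases}(1,0)&v\in S,\\ (f_v(P),\,1-f_v(P))&v=x,\\ (f_v(P),\,f_v(P\cup N)-f_v(P))&\text{otherwise.}\end{cases}$$
We realize this with a uniform variable $U_v$: the node is old if $U_v\le\alpha$ and new if $U_v>1-\beta$. Use the same $U_v$ in the experiment with seeds $T$, whose quantities we mark with primes.

Suppose $P\subseteq P'$ and $N'\subseteq N$ before $v$. Then $\alpha\le\alpha'$. We also have $\beta'\le\beta$. This is clear if $v\in T$ or $v=x$, and otherwise
$$f_v(P'\cup N')-f_v(P')\le f_v(P\cup N')-f_v(P)\le f_v(P\cup N)-f_v(P).$$
Both inclusions therefore persist after $v$. □

Hence $g_J(x\mid S)$ is nonincreasing in $S$. The lemma also shows that $\mathbb I$ is submodular, even when the nodes are counted with nonnegative weights.

### 3.2. Second Moments along a Chain

Call a set $B$ *$h$-guarded* if $\mathbb I(v\mid B_{>v})\le h$ for all $v\notin B$. The definition uses only the seeds that come after $v$. For this reason the bound survives conditioning on everything that happens before $v$.

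LEMMA 3.2. *Let $B$ be $h$-guarded. Let $B=B_0\subset B_1\subset\dots\subset B_q$, where each step adds one node, and let $X_i=|A(B_i)|-|A(B_{i-1})|$. Then*
$$\sum_{i=1}^q\mathbb E X_i^2\le h\cdot\min\Big\{3D\,\mathbb I(B_q),\ 2\sum_{v}\mathbb I(v\mid B)\Big\},\tag{1}$$
$$\mathrm{Var}|A(B)|\le h\cdot\min\Big\{D\,\mathbb I(B),\ \sum_{v}\mathbb I(v\mid B)\Big\}.\tag{2}$$

PROOF. We reveal $\theta_1,\dots,\theta_n$ in order and add up the variances of the martingale increments.

Let $H_v$ be the influence function of the network in which $f_u$ is replaced by $0$ for all $u\le v$. It is monotone and submodular. Put
$$W_i^v=\{u\le v:u\in A(B_i)\}\cup(B_i)_{>v}.$$
Then $\mathbb E[\,|A(B_i)|\mid\theta_1,\dots,\theta_v]=H_v(W_i^v)$.

Fix $v$ and condition on $\theta_1,\dots,\theta_{v-1}$. This determines the sets $W_i^v-v$, which increase with $i$. Define
$$\mu_i=H_v(W_i^v+v)-H_v(W_i^v-v).$$
Let $p_i$ be the number such that $v\in A(B_i)$ exactly when $\theta_v\le p_i$, and put $p_{-1}=0$. The $p_i$ are nondecreasing.

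If $v\in B$, then $p_i=1$ for all $i\ge0$, and $v$ contributes no variance. If $v\notin B$, submodularity gives
$$0\le\mu_q\le\dots\le\mu_0\le H_v(B_{>v}+v)-H_v(B_{>v})=\mathbb I(v\mid B_{>v})\le h.$$
Up to an additive constant, revealing $\theta_v$ changes the conditional mean of $X_i$ by
$$Y_i=\begin{cases}-(\mu_{i-1}-\mu_i)&\theta_v\le p_{i-1},\\ \mu_i&p_{i-1}<\theta_v\le p_i,\\ 0&\theta_v>p_i.\end{cases}$$
We bound $\sum_i\mathrm{Var}\,Y_i$ in two ways.

*The bound without depth.* Since the variance is at most the second moment about any constant,
$$\begin{aligned}\mathrm{Var}\,Y_i\le\mathbb E(Y_i+\mu_{i-1}-\mu_i)^2&\le h\big[\mu_{i-1}(p_i-p_{i-1})+(\mu_{i-1}-\mu_i)(1-p_i)\big]\\&=h\big[\mu_{i-1}(1-p_{i-1})-\mu_i(1-p_i)\big].\end{aligned}$$
The sum over $i$ telescopes to at most $h\mu_0(1-p_0)$. Averaged over the earlier thresholds, $\mu_0(1-p_0)$ equals $\mathbb I(v\mid B)$. Thus
$$\sum_i\mathrm{Var}\,X_i\le h\sum_v\mathbb I(v\mid B).\tag{3}$$

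*The bound with depth.* We also have
$$\mathrm{Var}\,Y_i\le\mathbb EY_i^2\le h\big[\mu_i(p_i-p_{i-1})+(\mu_{i-1}-\mu_i)p_{i-1}\big].$$
Summation by parts gives $\sum_i\mathrm{Var}\,Y_i\le2hQ_v$, where $Q_v=\sum_{i=0}^q\mu_i(p_i-p_{i-1})$.

Consider one layer, with last node $z$, and put $W_{-1}^z=\emptyset$. There are no edges inside the layer, so for each $v$ in it,
$$\mathbb E[\mu_i(p_i-p_{i-1})]=\mathbb E\Big[\big(H_z(W_i^z)-H_z(W_i^z-v)\big)\,\mathbf 1\{v\in W_i^z\setminus W_{i-1}^z\}\Big].$$
By submodularity and monotonicity, the sum of these terms over the layer is at most $\mathbb E[H_z(W_i^z)-H_z(W_{i-1}^z)]$. Summing over $i=0,\dots,q$ gives $\mathbb EH_z(W_q^z)=\mathbb I(B_q)$. There are $D$ layers, so
$$\sum_v\mathbb EQ_v\le D\,\mathbb I(B_q)\qquad\text{and}\qquad\sum_i\mathrm{Var}\,X_i\le2hD\,\mathbb I(B_q).\tag{4}$$

*Conclusion.* By submodularity $\mathbb EX_i\le h$. Hence $\sum_i(\mathbb EX_i)^2\le h\,\mathbb I(B_q\mid B)$, and $\mathbb I(B_q\mid B)$ is at most both $\mathbb I(B_q)$ and $\sum_v\mathbb I(v\mid B)$. With Eqs. 3 and 4 this proves Eq. 1.

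For $|A(B)|$, the increment at $v$ has variance $\mu_0^2p_0(1-p_0)\le h\min\{\mu_0p_0,\mu_0(1-p_0)\}$. Summing as above with $q=0$ proves Eq. 2. □

### 3.3. A Certificate from Capped Gains

The current seed set need not be guarded, but a few added nodes make it so. These nodes appear only in the analysis.

LEMMA 3.3. *Let $|S|\le k$, and let $j\in(0,k]$ be real. There is a set $Z$ with $|Z|\le j$ such that $S\cup Z$ is $(3\,OPT^{(k)}/j)$-guarded.*

PROOF. Put $h=3\,OPT^{(k)}/j$. Scan the nodes $v\notin S$ from last to first, and add $v$ to $Z$ if $\mathbb I(v\mid(S\cup Z)_{>v})>h$. The final set $S\cup Z$ is $h$-guarded. By telescoping and subadditivity,
$$h|Z|\le\sum_{v\in S\cup Z}\mathbb I(v\mid(S\cup Z)_{>v})=\mathbb I(S\cup Z)\le(2+|Z|/k)\,OPT^{(k)}.$$
Hence $3|Z|/j\le2+|Z|/j$, that is, $|Z|\le j$. □

Call $S$ *$d$-light for budget $k$* if $d\ge D$ or $\sum_v\mathbb I(v\mid S)\le d\cdot OPT^{(k)}$. This property is preserved when $S$ or $k$ grows.

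THEOREM 3.4 (CAPPED GAINS SUFFICE). *In an acyclic submodular threshold network, let $S$ be $d$-light for budget $k$, with $|S|\le k$. Let $0<\epsilon<1$, $\tau>0$ and $R\ge54\,d\,\epsilon^{-3}\log_2^2(2n)$. If $g_{R\tau}(x\mid S)\le\tau$ for every node $x$, then*
$$(1-\epsilon)\,OPT^{(k)}\le\mathbb I(S)+(1+\epsilon)k\tau.$$

PROOF. Write $OPT=OPT^{(k)}$ and $J=R\tau$. Let $Z_0$ be an optimal set and put $k_0=k$. For $t\ge1$ put $k_t=\epsilon k2^{-t}$, and let $Z_t$ be the set that Lemma 3.3 gives for $S$ and $j=k_t$. Then $|Z_t|\le k_t$, so $Z_t=\emptyset$ for $t>\log_2n$.

By monotonicity,
$$\mathbb I(Z_t\mid S)\le\mathbb I(Z_{t+1}\mid S)+\mathbb I(Z_t\mid S\cup Z_{t+1}).\tag{5}$$
To bound the last term, start from $B=S\cup Z_{t+1}$ and add the nodes of $Z_t\setminus B$ one at a time. There are at most $k_t$ increments $X_i$. By Lemma 3.1 and the hypothesis, $\mathbb E\min\{X_i,J\}\le\tau$, and so $\Pr[X_i>J]\le1/R$.

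The last set of this chain has influence at most $3\,OPT$. Lightness and Eq. 1 therefore give
$$\sum_i\mathbb EX_i^2\le\frac{3\,OPT}{k_{t+1}}\cdot9d\,OPT.$$
By the Cauchy–Schwarz inequality and $k_t/k_{t+1}\le2/\epsilon$,
$$\sum_i\mathbb E[X_i\mathbf 1\{X_i>J\}]\le\Big(\frac{27d\,OPT^2}{k_{t+1}}\cdot\frac{k_t}{R}\Big)^{1/2}\le\frac{\epsilon\,OPT}{\log_2(2n)}.$$
Since $X_i\le\min\{X_i,J\}+X_i\mathbf 1\{X_i>J\}$, we obtain
$$\mathbb I(Z_t\mid S\cup Z_{t+1})\le k_t\tau+\frac{\epsilon\,OPT}{\log_2(2n)}.$$
Now sum Eq. 5 over $0\le t\le\lfloor\log_2n\rfloor$ and use $\sum_tk_t\le(1+\epsilon)k$. This gives
$$OPT-\mathbb I(S)\le\mathbb I(Z_0\mid S)\le(1+\epsilon)k\tau+\epsilon\,OPT.\qquad\square$$

## 4. THE CISA APPROXIMATION ALGORITHM

Let $0<\epsilon\le1/10$ and $0<\delta<1$. For a sufficiently large absolute constant $c$, define
$$L=\Big\lceil\log_2\frac{4n}{\epsilon\delta}\Big\rceil,\qquad d=\min\Big\{D,\frac{2nL}{\epsilon k_{lower}}\Big\},\qquad R=\frac{54dL^2}{\epsilon^3},\qquad M=\Big\lceil\frac{cRL}{\epsilon^2}\Big\rceil.$$
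CISA, shown in Algorithm 1, starts with a few random seeds. It then lowers a threshold $\tau$ in *phases*. Each phase consists of *rounds* that discard weak candidates and append a batch of the others. Every estimate in Lines 6 and 8 is an average over $M$ worlds, drawn afresh each time the line is executed.

**ALGORITHM 1:** CISA: Capped Influence Spectrum Algorithm

**Input:** An acyclic submodular threshold network, $k_{lower}$, $\epsilon$, $\delta$
**Output:** An ordering of $V$ and an influence estimate for each prefix

```
 1  S ← the distinct nodes among L·⌊ε·k_lower/L⌋ independent uniform draws
 2  τ ← n
 3  while τ ≥ 1/3 do
 4      X ← V \ S
 5      repeat ⌈40L/ε⌉ times, stopping as soon as X is empty
 6          Estimate g_{Rτ}(x | S) for all x in X;
                remove x from X if its estimate is below (1−2ε)τ
 7          Put X in a uniformly random order x_1, x_2, ...
 8          Estimate g_{Rτ}(x_i | S ∪ {x_1,...,x_{i−1}}) for all i;
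                call x_i good if its estimate is at least (1−4ε)τ
 9          Find the largest j such that, for every i ≤ j,
                at least (1−ε)i of x_1,...,x_i are good
10          Append x_1,...,x_j to S
11      τ ← (1−ε)τ
12  Append the remaining nodes to S in any order
13  Estimate the influence of every prefix of S by the median of
        ⌈cL⌉ averages, each over ⌈4d/ε²⌉ fresh worlds
```

### 4.1. Approximation Guarantees

**Roadmap.** Lemma 4.1 shows that the random seeds make $S$ light and make simulation cheap. Lemma 4.2 shows that all capped gains stay below the current threshold. Theorem 3.4 then turns each good node into a greedy step, for every budget at once.

Let $S_0$ be the set chosen in Line 1. The *volume* $\mathrm{vol}(X)$ of a set $X$ is $|X|$ plus the sum of the out-degrees of its nodes.

LEMMA 4.1. *With probability at least $1-\delta/4$, the set $S_0$ is $d$-light for budget $k_{lower}$. Moreover,*
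$$\mathbb E\sum_x\mathrm{vol}\,\Gamma(x\mid S_0)\le\frac{nL}{\epsilon k_{lower}}(m+n).$$

PROOF. Split the draws into $L$ groups of size $b=\lfloor\epsilon k_{lower}/L\rfloor$. Note that $\epsilon k_{lower}/L<b+1\le k_{lower}$.

Along a sequence of independent uniform nodes, the expected marginal gains are nonincreasing. So for one group $G$,
$$\mathbb E\,\frac1n\sum_x\mathbb I(x\mid G)\le\frac{OPT^{(b+1)}}{b+1}\le\frac{L\cdot OPT^{(k_{lower})}}{\epsilon k_{lower}}.$$
By Markov's inequality, $G$ is $d$-light with probability at least $1/2$. Some group, and hence $S_0$, is therefore $d$-light with probability at least $1-2^{-L}\ge1-\delta/4$.

For the second claim, apply the same calculation to the submodular function $\mathbb E\,\mathrm{vol}\,A(\cdot)$, which is at most $m+n$. □

LEMMA 4.2. *With probability at least $1-\delta/2$, all estimates in Lines 6 and 8 have error at most $\epsilon\tau$, and*
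$$g_{R\tau}(x\mid S)\le\tau\quad\text{for all }x\in V\tag{6}$$
*holds throughout the main loop and when it ends.*

PROOF. Eq. 6 holds when $\tau=n$, and by Lemma 3.1 it is preserved when $S$ grows. While it holds, each estimate averages variables in $[0,R\tau]$ with mean at most $\tau$. By the Chernoff bound, its error exceeds $\epsilon\tau$ with probability at most $2\exp(-M\epsilon^2/(3R))$. There are $O(nL^2/\epsilon^2)$ estimates, so for large $c$ these failures have total probability at most $\delta/4$.

With accurate estimates, a node removed in Line 6 has capped gain below $(1-\epsilon)\tau$. If $X$ becomes empty during a phase, Eq. 6 therefore holds for the next threshold, whose cap is smaller. It remains to show that $X$ does become empty.

Consider a round just after an accurate Line 6, with $X\neq\emptyset$. Define
$$F_i=\{x\in X:\ g_{R\tau}(x\mid S\cup\{x_1,\dots,x_i\})\ge(1-3\epsilon)\tau\}.$$
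Then $F_0=X$. The sets $F_i$ decrease by Lemma 3.1, and $F_i$ excludes $x_1,\dots,x_i$. Let $i^*$ be the first index with $|F_{i^*}|<(1-\epsilon/2)|X|$.

Given $x_1,\dots,x_{i-1}$ and $i\le i^*$, the event $x_i\notin F_{i-1}$ has probability at most $\epsilon/2$. The indicators of these events are thus dominated by independent Bernoulli$(\epsilon/2)$ variables. The running averages of such variables form a reverse martingale. By Doob's maximal inequality, they all stay at most $\epsilon$ with probability at least $1/2$. Call the round *lucky* in that case.

With accurate estimates, $x_i\in F_{i-1}$ implies that $x_i$ is good. So a lucky round has $j\ge i^*$, and the next execution of Line 6 leaves a subset of $F_{i^*}$. Hence $\lceil2\epsilon^{-1}\ln n\rceil+1$ lucky rounds, followed by one more round, empty $X$.

Each round is lucky with conditional probability at least $1/2$. By the Chernoff bound, a phase runs out of rounds before any estimate fails with probability at most $e^{-5L/\epsilon}$. There are at most $2L/\epsilon$ phases, so these failures total at most $\delta/4$. □

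THEOREM 4.3 (APPROXIMATION GUARANTEE). *On an acyclic submodular threshold network, with probability at least $1-\delta$, the prefixes $S^{(k)}$ and estimates $\hat{\mathbb I}_k$ returned by CISA satisfy, for all $k\in[k_{lower},n]$,*
$$\mathbb I(S^{(k)})\ge(1-1/e-9\epsilon)\,OPT^{(k)}\qquad\text{and}\qquad|\hat{\mathbb I}_k-\mathbb I(S^{(k)})|\le\epsilon\,OPT^{(k)}.$$

Running CISA with precision $\epsilon/9$ gives the ratio $1-1/e-\epsilon$.

PROOF. Assume the events of Lemmas 4.1 and 4.2, and fix $k\ge k_{lower}$.

*Case 1: the main loop ends with $|S|\le k$.* At that time $\tau<1/3$ and $R\tau\ge1$. By Eq. 6, $\Pr[x\notin A(S)]\le g_{R\tau}(x\mid S)<1/3$ for every $x$. Hence $\mathbb I(S^{(k)})\ge2n/3\ge(1-1/e)\,OPT^{(k)}$.

*Case 2: the main loop ends with $|S|>k$.* We have $|S_0|\le\epsilon k$. In every initial segment of every batch, at least a $1-\epsilon$ fraction of the nodes are good. So at least $(1-2\epsilon)k$ of the first $k$ positions hold good nodes.

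Put $\Delta_i=\max\{0,(1-\epsilon)\,OPT^{(k)}-\mathbb I(S^{(i)})\}$, which is nonincreasing in $i$. Suppose that position $i\le k$ holds a good node, added at threshold $\tau$. Its true gain is at least its capped gain, which is at least $(1-5\epsilon)\tau$. Theorem 3.4 applied to $S^{(i-1)}$ gives $\tau\ge\Delta_{i-1}/((1+\epsilon)k)$. Therefore
$$\Delta_i\le\Big(1-\frac{1-6\epsilon}{k}\Big)\Delta_{i-1}.$$
It follows that $\Delta_k\le e^{-(1-8\epsilon)}OPT^{(k)}\le(1/e+8\epsilon)\,OPT^{(k)}$. This proves the first claim.

For the estimates, note that every set is $OPT^{(1)}$-guarded. Eq. 2 and lightness give $\mathrm{Var}|A(S^{(k)})|\le d\,(OPT^{(k)})^2$. By Chebyshev's inequality, each average in Line 13 is within $\epsilon\,OPT^{(k)}$ of its mean with probability at least $3/4$. For large $c$, all the medians are then accurate with probability at least $1-\delta/4$. □

### 4.2. Complexity Analysis

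THEOREM 4.4. *In the access model of Section 2.2, CISA has expected running time*
$$O\Big(\frac{L^6}{\epsilon^8}\cdot d\cdot\frac{n(m+n)}{k_{lower}}\Big)=\tilde O\Big(\min\Big\{D,\frac n{k_{lower}}\Big\}\frac{n(m+n)}{k_{lower}}\Big).$$

PROOF. When a node becomes active, we insert it into the register of each out-neighbor and evaluate that neighbor's function. Extending a cascade, or undoing the extension, takes time proportional to the volume of the newly active nodes, plus a constant.

In Lines 8 and 13 we add the seeds one at a time to a single growing cascade. This gives all required values for one world in $O(m+n)$ time.

In Line 6 we compute $A(S)$ once per world. For each $x\in X$ we then compute $\Gamma(x\mid S)$ and undo it. Since the world is fresh and $S\supseteq S_0$, Lemma 3.1 bounds the expected cost, given the past, by
$$O\Big(m+n+\sum_x\mathbb E\big[\mathrm{vol}\,\Gamma(x\mid S_0)\ \big|\ S_0\big]\Big).$$
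By Lemma 4.1, this has expectation $O(Ln(m+n)/(\epsilon k_{lower}))$.

There are always at most $O(L^2/\epsilon^2)$ rounds, and each uses $2M=O(dL^3/\epsilon^5)$ worlds. Multiplying these bounds proves the theorem. □

### 4.3. Extension to Non-progressive Diffusion

In the non-progressive process of [Kempe et al. 2003], the graph may have cycles. At each of $T$ steps, every node draws a new threshold and compares it with its function of the in-neighbors active at the previous step. A seed is a pair (node, step), and the objective counts the active pairs.

As observed there, this is the progressive process on a layered graph. That graph has $nT$ nodes, at most $mT$ edges and depth at most $T$. Theorems 4.3 and 4.4 give the following.

COROLLARY 4.5. *For the non-progressive submodular threshold process with horizon $T$ on any directed graph, a $(1-1/e-\epsilon)$-approximate influence spectrum can be computed with probability at least $1-\delta$ in expected time $\tilde O(T^3n(m+n)/k_{lower})$.*

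## 5. LOWER BOUND

We now show that the factor $nm/k$ is necessary. Each candidate seed will have a secret bit that determines whether it is influential. The bit is shared among many local functions, and the cascade reconstructs it.

### 5.1. A Submodular Gate

Let $t\ge100$ be an integer. Let $\mathcal A$ be a family of sets of size $a\ge t$, any two of which share at most $a/t^4$ elements. Choose any subfamily $\mathcal L$ of *low* sets, and call the other members *high*. Put $b=a/t$ and
$$\Phi(B,\mathcal J)=\Big|B\cup\bigcup\mathcal J\Big|-(a-b)|\mathcal J|,\qquad r(B)=\min\Big\{\frac a2,\ \min_{\mathcal J\subseteq\mathcal L,\ |\mathcal J|\le t}\Phi(B,\mathcal J)\Big\}.$$

LEMMA 5.1.

(a) *The function $r$ is monotone and submodular, with $0\le r(B)\le|B|$.*

(b) *If $A$ is high, then $r(A)=a/2$. If $A$ is low, then $r(B)\le b+|B\setminus A|$ for all $B$.*

(c) *For every set $B_0$ there is a list of fewer than $24t^2$ members of $\mathcal A$, not depending on $\mathcal L$, whose labels determine $r(B)$ for all $B$ with $|B\triangle B_0|\le b/4$. For $B_0=\emptyset$ the list is empty.*

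PROOF. For $\mathcal J\subseteq\mathcal A$ with $|\mathcal J|\le2t$, the intersection bound gives
$$\Phi(\emptyset,\mathcal J)\ge b|\mathcal J|-\frac{|\mathcal J|^2a}{2t^4}\ge\frac{b|\mathcal J|}2.\tag{7}$$

(a) Monotonicity is clear. The bounds follow from Eq. 7 and from the choice $\mathcal J=\emptyset$. By Eq. 7, allowing $|\mathcal J|\le2t$ in the definition does not change $r$.

Take two sets $B,B'$. If either has value $a/2$, the submodular inequality follows from monotonicity. Otherwise let $\mathcal J,\mathcal J'$ be their minimizers. The function $\Phi$ is a coverage function minus a modular function, so it is jointly submodular. Hence
$$r(B)+r(B')\ge\Phi(B\cup B',\mathcal J\cup\mathcal J')+\Phi(B\cap B',\mathcal J\cap\mathcal J')\ge r(B\cup B')+r(B\cap B').$$

(b) For high $A$, we have $\Phi(A,\mathcal J)=\Phi(\emptyset,\mathcal J\cup\{A\})+a-b\ge a/2$. For low $A$, take $\mathcal J=\{A\}$.

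(c) If $|B_0|>3ta$, then $|B|\ge2ta$ and $r(B)=a/2$, so the empty list works. Otherwise list the members that meet $B_0$ in at least $b/4$ elements. If there were $24t^2$ of them, we would have $|B_0|\ge6ta-288a>3ta$.

Let $\mathcal J$ be a smallest minimizer for $B$, and let $A\in\mathcal J$. Removing $A$ from $\mathcal J$ increases $\Phi$, so more than $b$ elements of $A$ lie in $B$ or in other members of $\mathcal J$. Thus $|A\cap B|>b-a/t^3\ge b/2$, and $A$ is on the list. □

### 5.2. The Hard Networks

Put $\ell=\lceil\log_2n\rceil$. Assume that $n$ is large and that $n\ell^C\le m\le n^2/k$ for a large absolute constant $C$. Set $\nu=\lfloor n/(3k)\rfloor$, $t_1=\ell^3$ and $t_0=t_1^7$. For $i=0,1$, choose a prime $q_i\in[t_i^5,2t_i^5]$. Put
$$s=\Big\lfloor\frac{\nu}{\ell^3q_0^2}\Big\rfloor,\qquad\sigma=\Big\lfloor\frac s{t_1^5}\Big\rfloor,\qquad w=\min\Big\{s,\Big\lfloor\frac m{nq_0}\Big\rfloor\Big\},$$
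and choose a prime $p\in(s,2s]$. Then $\sigma\ge n/(k\ell^{O(1)})$ and $w\ge m/(n\ell^{O(1)})$, and both are at least $1$.

For an integer $0\le y<2^\ell$, let $C_i(y)\subseteq\mathbb F_{q_i}^2$ be the graph of the polynomial whose coefficients are the binary digits of $y$. These sets have size $q_i$, and any two of them share fewer than $\ell$ points.

A *gate* is a node with local function $1-\exp(-2\ell\,r(B)/a)$, where $r$ is as in Lemma 5.1. On a high set it fires with probability $1-e^{-\ell}$. If $A$ is low or empty, then on input $B$ it fires with probability at most
$$\frac{2\ell}a\big(b+|B\setminus A|\big).\tag{8}$$

The network consists of $k$ disjoint blocks, padded with isolated nodes. Each block has five layers.

1. *Candidates* $x=1,\dots,\nu$. Each has a hidden polynomial $P_x$ over $\mathbb F_p$ of degree at most $\sigma$, with $P_x(0)\in\{0,1\}$. We call $x$ *special* if $P_x(0)=1$.

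2. *Name nodes*, indexed by $\{1,\dots,w\}\times\mathbb F_{q_0}^2$. Candidate $x$ has IC edges of probability $1$ to the set $A_x=\{1,\dots,w\}\times C_0(x)$.

3. *Share nodes* $(j,z)\in\{1,\dots,s\}\times\mathbb F_{q_1}^2$. Each is a gate on the name nodes, with parameter $t_0$ and family $\{A_x\}$. The set $A_x$ is high exactly when $z\in C_1(P_x(j))$.

4. *Decoders*, $\ell^2$ in number. Each is a gate on the share nodes, with parameter $t_1$. Its family has one set $A_P=\{(j,z):z\in C_1(P(j))\}$ for every polynomial $P$ of degree at most $\sigma$. The set $A_P$ is low exactly when $P(0)=0$.

5. *Customers*, $\nu$ in number. Each has an IC edge of probability $1/\ell^2$ from every decoder.

The relative intersections in the two families are at most $\ell/q_0\le t_0^{-4}$ and $\sigma/s+\ell/q_1\le t_1^{-4}$. So Lemma 5.1 applies, and the network is a decreasing cascade.

Layers 2–4 of a block have at most $\nu/\ell^2$ nodes in total. A block has at most $3\nu$ nodes and at most $3\nu wq_0$ edges. The network thus has $n$ nodes and at most $m$ edges. Only the functions of the share nodes depend on the hidden polynomials.

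LEMMA 5.2. *A special candidate has influence between $\nu/2$ and $2\nu$. Every other node has influence at most $9\nu/\ell^2$.*

PROOF. Let $x$ be special. With probability at least $1-ne^{-\ell}\ge0.9$, it activates all of $A_{P_x}$ and then all decoders. Each customer is then active with probability at least $1-1/e$. This gives the lower bound. The upper bound holds because $x$ reaches no other candidate.

Now seed any other single node of a block. Let $A=A_{P_x}$ if the seed is a candidate $x$, and let $A=\emptyset$ otherwise. In the first case $A$ is low for the decoders.

By Eq. 8, or by $r(B)\le|B|$, each unseeded share node outside $A$ fires with probability at most $2\ell/t_0$. The expected number of active share nodes outside $A$ is therefore at most
$$1+\frac{2\ell sq_1^2}{t_0}\le\frac{2sq_1}{t_1}.$$
By Eq. 8 with $a=sq_1$, each unseeded decoder fires with probability at most $6\ell/t_1=6/\ell^2$. So at most $7$ decoders are active in expectation, and each unseeded customer is active with probability at most $7/\ell^2$. The influence is at most $1+\nu/\ell^2+7\nu/\ell^2\le9\nu/\ell^2$. □

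### 5.3. The Cost of One Budget

THEOREM 5.3 (LOWER BOUND). *There is an absolute constant $C$ such that the following holds for all large $n$ and all $k,m$ with $n\ell^C\le m\le n^2/k$, where $\ell=\lceil\log_2n\rceil$. Consider a randomized algorithm in the access model of Section 2.2. Suppose that on every acyclic decreasing cascade network with $n$ nodes, at most $m$ edges and depth at most five, it returns, with probability at least $2/3$, a set of $k$ seeds with influence at least $OPT^{(k)}/\ell$.*

*Then its worst-case expected running time is at least $nm/(k\ell^C)$. Even if changes to registers are free, it needs at least $n^2/(k\ell^C)$ evaluations in expectation.*

PROOF. Make each candidate special independently with probability $5/\nu$. Choose each $P_x$ uniformly, subject to its value at $0$.

*A good solution contains many special candidates.* A block has no special candidate with probability at most $e^{-5}$. By Markov's inequality, at least half of the blocks have one with probability at least $0.98$. In that case $OPT^{(k)}\ge k\nu/4$.

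Let $K$ be the number of special candidates in the output. By Lemma 5.2 and subadditivity, the output has influence at most $2\nu K+9k\nu/\ell^2$. So with probability more than $1/2$ we have $K\ge k/(10\ell)$. Hence
$$\mathbb EK\ge\frac k{20\ell}.\tag{9}$$

*Finding them takes many probes.* A *probe* reads one value $P_x(j)$ with $1\le j\le s$. Suppose that the algorithm can be simulated with $Q$ probes. Reveal $P_x(0)$ just before the $(\sigma+1)$-th probe of $x$, and also when $x$ is output.

Any $\sigma$ values of $P_x$ at distinct nonzero points are uniform and independent of $P_x(0)$. The unrevealed bits therefore keep their prior distribution, given everything seen so far. At most $k+Q/\sigma$ bits are revealed, so
$$\mathbb EK\le\frac5\nu\Big(k+\frac{\mathbb EQ}\sigma\Big).$$
Together with Eq. 9, this gives
$$\mathbb EQ\ge\sigma k\Big(\frac\nu{100\ell}-1\Big)\ge\frac{n^2}{k\ell^{O(1)}}.\tag{10}$$

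*Probes take time.* By Lemma 5.1(c), one evaluation of a share node can be answered with fewer than $24t_0^2$ probes. Evaluations of other nodes need none. With Eq. 10, this proves the bound on evaluations.

For the time bound, take a snapshot of each share node's register after every $w$-th change to it. Probe the list that Lemma 5.1(c) gives for that snapshot. For these gates $b=wq_0/t_0\ge4w$, so the probes determine all evaluations until the next snapshot. Before the first snapshot no probe is needed.

An execution of length $T$ is thus simulated with $Q\le24t_0^2T/w$ probes. Eq. 10 and $w\ge m/(n\ell^{O(1)})$ give $\mathbb ET\ge nm/(k\ell^{O(1)})$. □

A solution of InfSpec contains a solution for the budget $k_{lower}$. So for fixed $\epsilon$, polylogarithmic depth and $n\ell^C\le m\le n^2/k_{lower}$, InfSpec on acyclic submodular threshold networks has time complexity $nm/k_{lower}$, up to polylogarithmic factors.

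## 6. CONCLUSION

In acyclic submodular threshold networks, the time needed for the influence spectrum is governed by the smallest budget of interest. Capped marginal gains certify the greedy ratio, and random seeds make these gains cheap to compute. For shallow networks the resulting time is optimal up to polylogarithmic factors, in the access model and range of Theorem 5.3. We have not optimized the powers of $1/\epsilon$ and $\log n$, and we report no experiments.

Two questions remain open. The first is whether Theorem 3.4 holds for progressive cascades on graphs with cycles, where our proof lacks the topological order that keeps conditional gains bounded. The second is whether the factor $\min\{D,n/k_{lower}\}$ can be removed for deep acyclic networks.
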